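# The deterministic matrix-vector complexity of ℓ₁-constrained split feasibility problems, with an application to data classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study possibly inconsistent split feasibility problems in which $C\subset\mathbb R^M$ lies in the $\ell_1$-ball of radius $\gamma$, the set $Q$ is closed and convex, and the columns of the operator $A$ have norm at most $\rho$. Only products with $A$ and its adjoint are counted. We construct a Mann-type level algorithm which, combined with the Frank–Wolfe method, minimizes the proximity function after $n\ge2$ products with an error of order
$$\gamma^2\rho^2\min\{n^{-1},\ n^{-3}\ln^2(e+M/n)\}.$$
We prove that no deterministic method improves this bound by more than an absolute constant, even for consistent least squares, provided that $M/n$ exceeds an absolute constant and the target space has dimension at least $2n+2$. The upper bound extends to every convex loss with Lipschitz gradient and applies to the training of extreme learning machines. We also show that separating $N$ points of the unit ball with a small margin $\kappa$ has deterministic complexity of order $\min\{\kappa^{-2},(\ln N/\kappa)^{2/3}\}$, when $N\ge\kappa^{-3}$ and the dimension is at least $\kappa^{-2}$.

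**Keywords:** split feasibility problem; CQ algorithm; Mann iteration; oracle complexity; data classification

**Mathematics Subject Classification:** 47J25, 65K05, 68Q25, 90C25

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset\mathbb R^M$ and $Q\subset H$ be nonempty closed convex sets, and let $A:\mathbb R^M\to H$ be linear with adjoint $A^T$. The split feasibility problem (SFP) of Censor and Elfving [5] asks for $\mu\in C$ with $A\mu\in Q$. Since such a point need not exist, we consider the problem
$$\min_{\mu\in C} f(\mu),\qquad f(\mu):=\tfrac12\|(I-P_Q)A\mu\|^2. \tag{1.1}$$

In 2002, Byrne [4] proposed the CQ algorithm
$$\mu_{n+1}=P_C\big(\mu_n-\lambda A^T(I-P_Q)A\mu_n\big).$$
Yang [22] replaced $C$ and $Q$ by half-spaces $C_n$ and $Q_n$ containing them. In 2023, Suantai, Peeyada, Fulga and Cholamjiak [20] combined this relaxation with inertia and a Mann step:
$$\begin{cases}\nu_n=\mu_n+\sigma_n(\mu_n-\mu_{n-1}),\\ \mu_{n+1}=(1-\alpha_n)\nu_n+\alpha_nP_{C_n}\big(\nu_n-\lambda_nA^T(I-P_{Q_n})A\nu_n\big).\end{cases} \tag{1.2}$$
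Their convergence theorem concerns consistent problems. They applied (1.2) to an extreme learning machine, where $C$ is an $\ell_1$-ball and $Q$ is a point, and observed that it needed somewhat fewer iterations than the FISTA of Beck and Teboulle [2]. This raises the question of how fast any method can solve that training problem.

All these methods reach the data through products $A\xi$ and $A^Ty$. In the training problem, the columns $a_i=A\mathbf e_i$ are the outputs of bounded hidden nodes. We therefore assume
$$C\subset\{\mu:\|\mu\|_1\le\gamma\},\qquad \max_i\|a_i\|\le\rho. \tag{1.3}$$
After $n$ products, FISTA guarantees an error $O(\gamma^2\|A\|^2/n^2)$, and $\|A\|^2$ can be as large as $M\rho^2$. Nesterov's method with an entropy distance [16] guarantees $O(\gamma^2\rho^2\ln (2M)/n^2)$. Guzmán and Nemirovski [7] showed that the exponent $2$ is optimal for black-box functions that are smooth in the $\ell_1$-norm.

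Recently, two lines of work have passed this exponent. Ouyang [18] obtained the rate $n^{-3}$ for convex quadratics on the $\ell_1$-ball. Martínez-Rubio et al. [14] and Loginov et al. [13] obtained it, up to logarithms, for general smooth convex functions. These cubic rates use the Euclidean Lipschitz constant of the gradient, which for least squares is $\|A\|^2$ rather than $\rho^2$.

The second line concerns matrix games. Karmarkar, O'Carroll and Sidford [9] solved games between a Euclidean ball and a simplex to accuracy $\varepsilon$ with $\varepsilon^{-2/3}$ products, up to polylogarithmic factors in the dimensions and in $1/\varepsilon$. The exponent matches lower bounds of Kornowski and Shamir [10] and, for randomized methods, of Wu and Fang [21]. This is the closest earlier work. Applied directly to $\min\|A\mu-b\|$, it gives an objective error $n^{-3}$ in the consistent case and $n^{-3/2}$ in general, up to those factors.

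Here we determine the deterministic complexity of (1.1) under (1.3) up to an absolute constant. For $n\ge2$ and $M/n$ larger than an absolute constant, the best worst-case error after $n$ products is of order
$$\gamma^2\rho^2\,r(n,M),\qquad r(n,M):=\min\Big\{\frac1n,\ \frac{\ln^2(e+M/n)}{n^3}\Big\}. \tag{1.4}$$
The upper bound (Theorem 3.3) holds for all $C$ and $Q$ as above, consistent or not, and does not depend on the dimension of $H$. The lower bound (Theorem 3.5) holds for consistent least squares when $\dim H\ge2n+2$. To our knowledge, it is the first lower bound for this problem and oracle that grows with $M$. Section 4 applies both bounds to classification.

Several ingredients have earlier sources. The principle that each step either makes progress or learns part of the matrix is used in [9], and large coordinates are treated separately in [18]. Our cuts are those of level methods [11,12], and our penalty is modeled on second-order corrections to exponential weights [6,19]. The lower bound uses a resisting oracle as in [10,15] and a vertex argument as in [3]. The new elements are a single potential that pays for all the learning without logarithmic losses, and the elimination procedure of Lemma 3.4.

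## 2. Preliminaries

We write $\|\cdot\|$ for Hilbert norms, $P_U$ for the projection onto $U$, $\mathbf e_i$ for the coordinate vectors, $\mathbf 1_S$ for the indicator vector of $S$, and $\mathbf 1$ for the all-ones vector. The letters $c$ and $K$ denote positive absolute constants, which may change between statements.

We treat the more general objective
$$f(\mu)=\varphi(A\mu),\qquad f^*=\min_C f,$$
where $\varphi:H\to\mathbb R$ is convex with $L$-Lipschitz gradient. Problem (1.1) corresponds to $\varphi=\frac12\operatorname{dist}^2(\cdot,Q)$, for which $\nabla\varphi=I-P_Q$ and $L=1$ [1].

A *deterministic method* knows $C,\varphi,\gamma,\rho,L$. It learns about $A$ only through products $A\xi$ or $A^Ty$, where each query is an arbitrary function of the previous answers. Its cost is the number of products. Computations involving only known data, including projections onto $Q$, are not counted.

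Replacing $C$, $A$, $\varphi$ by $C/\gamma$, $A/\rho$, $\varphi(\gamma\rho\,\cdot)/(L\gamma^2\rho^2)$, we may assume that
$$\gamma=\rho=L=1. \tag{2.1}$$

**Lemma 2.1.** [1, Theorem 18.15] *If $L=1$, then for all $u,v\in H$,*
$$\tfrac12\|\nabla\varphi(u)-\nabla\varphi(v)\|^2\le\varphi(u)-\varphi(v)-\langle\nabla\varphi(v),u-v\rangle\le\tfrac12\|u-v\|^2 .$$

Under (1.3) and (2.1), the set $A(C)$ has diameter at most $2$. Hence the Frank–Wolfe curvature constant of $f$ is at most $4$, which gives the following bound.

**Lemma 2.2.** [8, Theorem 1] *Under (1.3) and (2.1), $k\ge1$ Frank–Wolfe steps use $2k$ products and give $\mu\in C$ with $f(\mu)-f^*\le8/(k+2)$.*

Fix $\eta>0$ and put $w(s)=|s|+1/M$. Let $h$ be the even convex function with Lipschitz derivative such that $h(0)=h'(0)=0$ and, almost everywhere,
$$h''(s)=\begin{cases}1/w(s),& w(s)<2\eta,\\0,&\text{otherwise.}\end{cases}$$
Integration gives
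$$0\le h(s)\le|s|\ln(1+2M\eta). \tag{2.2}$$
Let $D(s,r)=h(s)-h(r)-h'(r)(s-r)$. This is the integral of $|s-q|\,h''(q)$ over the interval between $r$ and $s$.

**Lemma 2.3.** *For $r,s\in\mathbb R$ and $\theta\in[0,1]$:*

(i) *if $w(r)\le\eta$, then $\theta|s-r|\le4D(s,r)+\frac14w(r)\theta^2$;*

(ii) $D(s,r)+\theta w(s)\ge\frac18\theta\min\{w(r),\eta\}$.

*Proof.* (i) Put $d=|s-r|$. If $|q-r|<w(r)$, then $w(q)<2w(r)\le2\eta$, so $h''(q)\ge1/(2w(r))$. Integrating over this part of the interval gives
$$D(s,r)\ge \frac{d\min\{d,w(r)\}}{4w(r)}.$$
If $d\ge w(r)$, then $\theta d\le d\le4D(s,r)$. Otherwise,
$$\theta d\le d^2/w(r)+\tfrac14w(r)\theta^2\le4D(s,r)+\tfrac14w(r)\theta^2 .$$

(ii) Put $\tau=\min\{w(r),\eta\}$. The claim is clear if $w(s)\ge\tau/2$. Otherwise $|s-r|>\tau/2$, and $h''(q)\ge1/\tau$ whenever $|q-s|\le\tau/2$. Hence $D(s,r)\ge\tau/8$. □

## 3. Main results

We assume (1.3) and (2.1) unless stated otherwise. The algorithm maintains a subspace $U\subset H$ on which $A^T$ is known. Adding a vector to $U$ costs one product. The operator $P_UA$ is then known as well, because $P_UAz=\sum_k\langle A^Tu_k,z\rangle u_k$ for any orthonormal basis $\{u_k\}$ of $U$.

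Each coordinate is penalized according to how much of its column has been learned. Thus, learning about columns that carry weight raises a bounded potential.

**Algorithm 3.1. Mann-type level algorithm with subspace learning**

**Initialization:** Take $\mu_1\in C$, $\Delta>0$ and $\eta\ge\sqrt\Delta$. Set $\alpha=\Delta/(2\eta^2)$, $C_1=C$, $U_1=\{0\}$, $J_1=\emptyset$ and $t=1$.

**Step 1.** Define
$$\omega_{t,i}=\tfrac12\big(\|P_{U_t}a_i\|^2+\mathbf 1_{J_t}(i)\big),\qquad \Psi_t(z)=\sum_{i=1}^M\big[h(z_i)+\omega_{t,i}\,w(z_i)\big].$$
Choose a minimizer $\nu_t$ of $\Psi_t$ on $C_t$, and set
$$\psi_t=\Psi_t(\nu_t),\qquad B_t=\{z\in C_t:\Psi_t(z)\le\psi_t+\eta/16\}.$$

**Step 2.** Set $V_t=U_t+\operatorname{span}\{A\nu_t,\nabla\varphi(A\mu_t)\}$. Compute
$$z_t\in\operatorname*{argmin}_{z\in B_t}\varphi\big((1-\alpha)A\mu_t+\alpha P_{V_t}Az\big),$$
$$v_t=(1-\alpha)A\mu_t+\alpha P_{V_t}Az_t,\qquad y_t=\nabla\varphi(v_t).$$

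**Step 3.** Choose $j_t\notin J_t$ maximizing $|\nu_{t,j}|$. Set
$$J_{t+1}=J_t\cup\{j_t\},\qquad U_{t+1}=V_t+\operatorname{span}\{y_t,Az_t,a_{j_t}\}.$$
Omit $j_t$ if $J_t$ already contains every index.

**Step 4.** Let $\mu_{t+1}$ be whichever of $\mu_t$ and $(1-\alpha)\mu_t+\alpha z_t$ has the smaller value of $f$. Set
$$\ell_t(z)=\varphi(v_t)+\langle y_t,Az-v_t\rangle,\qquad C_{t+1}=\{z\in C_t:\ell_t(z)\le f(\mu_t)-\Delta\}.$$
If $C_{t+1}=\emptyset$, return $\mu_{t+1}$. Otherwise increase $t$ by one and repeat from Step 1.

Both minimizations are convex problems with known data on nonempty compact sets. An iteration uses at most three products with $A$ and five with $A^T$. After one initial product, $A\mu_t$ is updated by linearity.

**Lemma 3.2.** *Suppose that $C_{t+1}\ne\emptyset$ and $\psi_{t+1}-\psi_t<\eta/16$. Let $\Pi=P_{U_{t+1}}-P_{V_t}$. Then:*

(i) *$\nu_{t+1}\in B_t$, and $\|\Pi Az\|\le\eta/2$ for all $z\in B_t$;*

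(ii) $f(\mu_{t+1})\le f(\mu_t)-\Delta^2/(5\eta^2)$.

*Proof.* (i) Put $\theta_i=\omega_{t+1,i}-\omega_{t,i}\in[0,1]$ and $w_i=w(\nu_{t,i})$. Since $C_{t+1}\subset C_t$ and $\Psi_t\le\Psi_{t+1}$, we have $\nu_{t+1}\in B_t$.

The function $h$ is differentiable and $w$ is convex, so the optimality of $\nu_t$ gives
$$\Psi_t(z)-\psi_t\ge\sum_iD(z_i,\nu_{t,i}),\qquad z\in C_t. \tag{3.1}$$
By (3.1) and Lemma 2.3(ii),
$$\frac{\eta}{16}>\psi_{t+1}-\psi_t\ge\sum_i\big[D(\nu_{t+1,i},\nu_{t,i})+\theta_iw(\nu_{t+1,i})\big]\ge\frac18\sum_i\theta_i\min\{w_i,\eta\}. \tag{3.2}$$
If $j_t$ exists, then $\theta_{j_t}\ge\frac12$, and (3.2) forces $w_{j_t}<\eta$. Hence $w_i<\eta$ for every $i\notin J_t$.

The operator $\Pi$ is an orthogonal projection, and $\|\Pi a_i\|^2\le2\theta_i$. Therefore (3.2) yields
$$\sum_{i\notin J_t}w_i\|\Pi a_i\|^2\le\eta .$$
Moreover, $\Pi A\nu_t=0$, and $\Pi a_i=0$ for $i\in J_t$. For $z\in B_t$, Lemma 2.3(i) and (3.1) now give
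$$\begin{aligned}\|\Pi Az\|&\le\sum_{i\notin J_t}|z_i-\nu_{t,i}|\,\|\Pi a_i\|\\&\le4\sum_iD(z_i,\nu_{t,i})+\frac14\sum_{i\notin J_t}w_i\|\Pi a_i\|^2\le\frac\eta2 .\end{aligned}$$

(ii) Put $g=\nabla\varphi(A\mu_t)$ and $\sigma=\|y_t-g\|$. Since $g\in V_t$ and $y_t\in U_{t+1}$, we have $(I-P_{V_t})y_t=\Pi(y_t-g)$. By (i),
$$|\langle y_t,(I-P_{V_t})Az\rangle|\le\sigma\eta/2,\qquad z\in B_t. \tag{3.3}$$
The optimality of $z_t$ on $B_t$ gives $\langle y_t,P_{V_t}Az_t\rangle\le\langle y_t,P_{V_t}A\nu_{t+1}\rangle$. Applying (3.3) at both points and using $\nu_{t+1}\in C_{t+1}$, we obtain
$$\ell_t(z_t)\le\ell_t(\nu_{t+1})+\sigma\eta\le f(\mu_t)-\Delta+\sigma\eta .$$
Lemma 2.1 gives $\ell_t(\mu_t)\le f(\mu_t)-\sigma^2/2$.

Let $\mu'=(1-\alpha)\mu_t+\alpha z_t$. Since $Az_t\in U_{t+1}$, we have $A\mu'-v_t=\alpha\Pi Az_t$. By Lemma 2.1, part (i) and $\alpha\le\frac12$,
$$\begin{aligned}f(\mu')&\le\ell_t(\mu')+\tfrac18\alpha^2\eta^2\\&\le f(\mu_t)-\alpha\Delta+\alpha\sigma\eta-\tfrac14\sigma^2+\tfrac18\alpha^2\eta^2\\&\le f(\mu_t)-\alpha\Delta+\tfrac98\alpha^2\eta^2=f(\mu_t)-\frac{7\Delta^2}{32\eta^2}.\end{aligned}$$
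Since $7/32>1/5$, the claim follows. □

**Theorem 3.3.** *Let $C$ and $A$ satisfy (1.3), and let $\varphi$ be convex with $L$-Lipschitz gradient.*

(i) *Assume (2.1) and let $\varepsilon\in(0,1]$. Two Frank–Wolfe steps followed by restarts of Algorithm 3.1 find $\hat\mu\in C$ with $f(\hat\mu)-f^*\le\varepsilon$, using at most*
$$K\varepsilon^{-1/3}\ln^{2/3}(e+M\varepsilon^{1/3})$$
*products. The functions $\ell_t$ of the last run satisfy*
$$\max_t\ell_t(z)\ge f(\hat\mu)-\varepsilon\qquad\text{for all }z\in C. \tag{3.4}$$

(ii) *For every $n\ge2$, there is a deterministic method that uses at most $n$ products and returns $\hat\mu\in C$ with*
$$f(\hat\mu)-f^*\le KL\gamma^2\rho^2\,r(n,M).$$

*Proof.* (i) First consider one run with $f(\mu_1)-f^*\le2\Delta$. The sequence $\psi_t$ is nondecreasing. By (2.2) and $\sum_iw(z_i)\le2$ on $C$, it lies in $[0,\,2+\ln(1+2M\eta)]$. By Lemma 3.2, every nonterminal iteration either raises $\psi_t$ by at least $\eta/16$ or lowers $f(\mu_t)$ by at least $\Delta^2/(5\eta^2)$. Since $f(\mu_t)$ never increases, the run stops after at most
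$$1+\frac{16\,(2+\ln(1+2M\eta))}{\eta}+\frac{10\eta^2}{\Delta} \tag{3.5}$$
iterations.

Let $\hat\mu$ be its output. Every $z\in C$ has been removed by some cut, so for some $t$,
$$f(z)\ge\ell_t(z)>f(\mu_t)-\Delta\ge f(\hat\mu)-\Delta. \tag{3.6}$$
In particular, $f(\hat\mu)-f^*\le\Delta$.

For $\Delta\le1$, put $\lambda=\lambda(\Delta)=\ln(e+M\Delta^{1/3})$ and choose $\eta=(\lambda\Delta)^{1/3}\ge\sqrt\Delta$. Then
$$2+\ln(1+2M\eta)\le2+\ln2+\tfrac13\ln\lambda+\lambda\le4\lambda ,$$
so (3.5) is at most $75(\lambda^2/\Delta)^{1/3}$.

By Lemma 2.2, two Frank–Wolfe steps give an error of at most $2$. Run Algorithm 3.1 with $\Delta=1,\frac12,\frac14,\dots$, starting each run from the previous output. Stop after the run with the first value $\Delta_*\le\varepsilon$. Since $\lambda(2^k\Delta_*)\le(1+k)\lambda(\varepsilon)$ and $\Delta_*>\varepsilon/2$, the total number of iterations is at most
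$$75\Big(\frac{2\lambda(\varepsilon)^2}{\varepsilon}\Big)^{1/3}\sum_{k\ge0}(1+k)^{2/3}2^{-k/3}.$$
The series converges, which proves the bound on the cost. Inequality (3.4) follows from (3.6).

(ii) We may assume (2.1). Lemma 2.2 gives an error of at most $16/n$. Next, put $l=\ln(e+M/n)$ and $\varepsilon=K_1l^2/n^3$, where $K_1\ge1$. If $\varepsilon\le1$, then $\lambda(\varepsilon)\le(2+\ln K_1)l$, and the cost in (i) is at most
$$K\,K_1^{-1/3}(2+\ln K_1)^{2/3}\,n.$$
This is at most $n$ when $K_1$ is a large enough absolute constant. If $\varepsilon>1$, then $16/n\le16\varepsilon$. Choosing the method with the better guarantee proves (ii). □

We now turn to the lower bound. Its main step is to construct vectors that are orthogonal to the queries, vary little in each coordinate, and all have the same inner product with one point of small $\ell_1$-norm.

**Lemma 3.4.** *Let $m\ge1$ and $M\ge4^8m$. There is a number*
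$$\epsilon\ge c\min\{1,\ m^{-1}\ln(M/m)\},$$
*depending only on $m$ and $M$, with the following property. Put $p_0=\epsilon\mathbf 1$. Given any $\xi_1,\dots,\xi_m\in\mathbb R^M$, one can choose $p_1,\dots,p_m\in\mathbb R^M$, with $p_t$ depending only on $\xi_1,\dots,\xi_t$, such that:*

(i) *$p_t\perp\xi_s$ whenever $1\le s\le t$;*

(ii) *$p_{0,i}^2+\sum_{t=1}^m(p_{t,i}-p_{t-1,i})^2+p_{m,i}^2\le1$ for every $i$;*

(iii) *some $x^*$ with $\|x^*\|_1\le2$ satisfies $\langle p_t,x^*\rangle=\epsilon$ for $0\le t\le m$.*

*If $M\ge m^3$, then $x^*$ can be chosen to be a coordinate vector.*

*Proof.* We construct such vectors with a number $\delta$ in place of $\epsilon$ and with $121$ on the right of (ii). Dividing them by $11$ then proves the lemma.

*Case 1: $M\ge m^3$.* Let $\delta=\min\{\frac12,\ln(M/m)/(8m)\}$ and $S_0=\{1,\dots,M\}$. Given $\xi_t$, consider the polytope of vectors $g\in[0,1]^M$ supported in $S_{t-1}$ such that
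$$g-\delta\mathbf 1_{S_{t-1}}\perp\mathbf 1,\xi_1,\dots,\xi_t .$$
It contains $\delta\mathbf 1_{S_{t-1}}$. Choose a vertex $g_t$. It has at most $t+1$ coordinates in $(0,1)$ and at most $\delta|S_{t-1}|$ coordinates equal to $1$. Set
$$p_t=\delta\mathbf 1_{S_{t-1}}-g_t,\qquad S_t=S_{t-1}\setminus\operatorname{supp}g_t .$$
Then (i) holds. A coordinate of $p_t$ equals $\delta$ until its index is removed, equals $\delta-g_{t,i}$ at that time, and is zero afterwards. Hence the left side of (ii) is at most $3$.

Since $|S_t|\ge(1-\delta)|S_{t-1}|-(t+1)$,
$$|S_m|\ge e^{-2\delta m}M-2m^2\ge m(M/m)^{3/4}-2m^2\ge m^2\big((M/m)^{1/4}-2\big)>0 .$$
Any $x^*=\mathbf e_i$ with $i\in S_m$ satisfies (iii).

*Case 2: $M<m^3$.* Here we cannot afford to lose $t+1$ extra indices in each round. We remove indices one at a time and restore orthogonality by projection. Put
$$R=(M/m)^{1/8}\ge4,\qquad\delta=\frac{\ln R}{16m},\qquad u(S)=\frac{\mathbf 1_S}{|S|}.$$
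Note that $\ln R\le\frac14\ln m$.

*The construction.* Start with $S=\{1,\dots,M\}$. Round $t$ begins when $\xi_t$ is received. Let $k_t$ be the size of $S$ at that moment, and initialize $q_t=E_t=0$. At any moment write $k=|S|$ and
$$\beta_i=\sum_sk_s^2E_{s,i}^2,\qquad\Phi=\sum_i\beta_i+\frac{M^2}{R^2}\Big\|\sum_sE_s\Big\|^2,$$
where $s$ runs over the rounds begun so far.

A step of round $t$ proceeds as follows. Let
$$W=\operatorname{span}\big(\{\mathbf 1,\xi_1,\dots,\xi_t,q_1,\dots,q_{t-1}\}\cup\{\mathbf e_i:\beta_i>1\}\big),$$
so that $\dim W\le2m+\Phi$. For $j\in S$, put
$$\zeta^j=u(S\setminus\{j\})-u(S)=\frac{u(S)-\mathbf e_j}{k-1},\qquad \|\zeta^j\|\le\frac1{k-1}.$$
Add $(I-P_W)\zeta^j$ to $q_t$, add $P_W\zeta^j$ to $E_t$, and remove $j$ from $S$. The index $j$ is chosen to minimize the new value of $\Phi$. The round ends as soon as $\|q_t\|^2\ge\delta/k_t$, and we then set
$$p_t=\delta q_t/\|q_t\|^2 .$$

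*An invariant.* We claim that at every moment
$$k\ge M/R,\qquad\Phi+2m\le2m(M/k)^5. \tag{3.7}$$
This holds initially. Suppose it holds up to the present moment. Then $\Phi\le2mR^5$, and so
$$\sum_sk_s\|E_s\|^2\le\frac RM\,\Phi\le2R^{-2}.$$
Each step made so far has length at most $R/M$. By the stopping rule,
$$k_s\|q_s\|^2\le2\delta+2R^2/M\le4\delta .$$

The vector $Z_s=q_s+E_s$ is the change of $u(S)$ during round $s$. Let $k_s'$ be the size of $S$ at the end of that round, or its present size if the round is unfinished. Then $\|Z_s\|^2=1/k_s'-1/k_s$, and therefore
$$r_s:=\frac{k_s}{k_s'}-1=k_s\|Z_s\|^2\le8\delta+2k_s\|E_s\|^2 .$$
It follows that
$$\sum_sr_s\le\frac12\ln R+\frac14,\qquad\Big(\sum_sr_s^2\Big)^{1/2}\le\frac{\ln m}{8\sqrt m}+\frac14\le\frac12. \tag{3.8}$$
The first bound gives $M/k=\prod_s(1+r_s)\le e^{1/4}\sqrt R\le2R/3$. The second gives $k\ge2k_t/3$. Since $k_t\ge M/R\ge6$, we conclude that
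$$k-1\ge\max\{M/R,\ k_t/2\}. \tag{3.9}$$

Averaged over $j\in S$, the vector $\zeta^j$ has mean zero and second moment matrix at most $I/(k(k-1)^2)$. By (3.9), the average increase of $\Phi$ in the next step is therefore at most
$$\Big(k_t^2+\frac{M^2}{R^2}\Big)\frac{\dim W}{k(k-1)^2}\le\frac5k(\Phi+2m).$$
For the chosen $j$, the quantity $\Phi+2m$ thus grows by a factor of at most $1+5/k\le(k/(k-1))^5$. Together with (3.9), this proves (3.7) after the step. Since each step lowers $k$, the invariant also shows that every round ends.

*Verification of (i) and (iii).* By construction, $q_t$ is orthogonal to $\mathbf 1$, to $\xi_1,\dots,\xi_t$ and to $q_1,\dots,q_{t-1}$. This gives (i). With $S$ the final set, put
$$x^*=\frac{\mathbf 1}M+\sum_sq_s=u(S)-\sum_sE_s .$$
Orthogonality gives $\langle p_t,x^*\rangle=\delta$ for $0\le t\le m$. Also,
$$\Big\|\sum_sE_s\Big\|_1^2\le M\cdot\frac{R^2}{M^2}\,\Phi\le\frac2R\le1,$$
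so $\|x^*\|_1\le2$.

*Verification of (ii).* Fix $i$, and consider the last step that begins with $\beta_i\le1$. In all later steps $\mathbf e_i\in W$, so the numbers $q_{s,i}$ no longer change. Just after this step, (3.9) gives
$$\sqrt{\beta_i}\le1+k_t\|\zeta^j\|\le3 .$$
At the same moment, $k_s|Z_{s,i}|$ equals $r_s$ in the rounds that $i$ has survived. It equals $1$ in the round in which $i$ was removed, if there is one, and $0$ afterwards. By (3.8) and the triangle inequality, the final values satisfy
$$\Big(\sum_sk_s^2q_{s,i}^2\Big)^{1/2}\le3+\sqrt{5/4}\le5 .$$
The stopping rule gives $|p_{s,i}|\le k_s|q_{s,i}|$. Hence the left side of (ii) is at most $4\sum_{s=0}^mp_{s,i}^2\le4(\delta^2+25)\le121$. □

**Theorem 3.5.** *Let $n\ge1$, $M\ge4^8(n+1)$ and $\dim H\ge2n+2$. Let $C=\{\mu:\|\mu\|_1\le\gamma\}$. There is $b\in H$ with the following property. For every deterministic method using at most $n$ products, there is an operator $A$ satisfying (1.3) such that $b\in A(C)$ and the output $\hat\mu$ for $Q=\{b\}$ satisfies*
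$$\tfrac12\|A\hat\mu-b\|^2\ge c\,\gamma^2\rho^2\,r(n,M).$$

*Proof.* By scaling, take $\gamma=\rho=1$. Apply Lemma 3.4 with $m=n+1$. Fix a unit vector $u_0\in H$ and let $b=\epsilon u_0/2$. We allow the method to ask for both $A\xi_t$ and $A^Ty_t$ in each round $t=1,\dots,n$.

In round $t$, compute $p_t$ and choose a unit vector $u_t$ orthogonal to $u_0,\dots,u_{t-1},y_1,\dots,y_t$. Answer using the operator
$$A_tx=\langle p_0,x\rangle u_0+\sum_{s=1}^t\langle p_s-p_{s-1},x\rangle u_s .$$
When the method returns $\hat\mu$, carry out one more round with $\xi_m=\hat\mu$ and $y_m=0$. The assumption on $\dim H$ permits all these choices. Set $A=A_m$.

For $s>t$ we have $p_s-p_{s-1}\perp\xi_t$ and $u_s\perp y_t$. Hence all the answers agree with $A$, and the method returns $\hat\mu$ when it is run on $A$. By Lemma 3.4(ii), the columns of $A$ have norm at most $1$. By Lemma 3.4(iii), $x^*/2\in C$ and $A(x^*/2)=b$. Finally,
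$$\Big\langle\sum_{s=0}^mu_s,\ A\hat\mu-b\Big\rangle=\langle p_m,\hat\mu\rangle-\frac\epsilon2=-\frac\epsilon2 .$$
The Cauchy–Schwarz inequality gives
$$\tfrac12\|A\hat\mu-b\|^2\ge\frac{\epsilon^2}{8(n+2)}\ge c\,r(n,M).\qquad\square$$

Theorems 3.3 and 3.5 together prove (1.4).

**Remark 3.1.** The lower bound persists for methods that are told $\|A\|$, if we double the threshold on $M$ and add one dimension to $H$. Use the construction on $\lfloor M/2\rfloor$ columns, and fill the other columns with one fixed unit vector orthogonal to all the $u_s$. Then $\|A\|^2=\lceil M/2\rceil$ is fixed in advance. Thus the bound covers FISTA and (1.2) with any deterministic parameter rule based on $\|A\|$ and the computed products.

## 4. Application to data classification problem

Consider training samples $(x_s,r_s)$, $s=1,\dots,N$, with labels $r_s\in\{-1,1\}$. An extreme learning machine with $M$ hidden nodes and activation $\mathcal V$ has the hidden layer matrix
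$$A_{si}=\mathcal V(\langle c_i,x_s\rangle+d_i).$$
As in [20], the output weights are restricted to $C=\{\mu:\|\mu\|_1\le\gamma\}$. We consider the mean square loss and the cross-entropy loss,
$$\varphi(v)=\frac1{2N}\sum_s(v_s-r_s)^2\qquad\text{and}\qquad\varphi(v)=\frac1N\sum_s\ln(1+e^{-r_sv_s}). \tag{4.1}$$

**Corollary 4.1.** *Suppose that $|\mathcal V|\le1$, and let $n\ge2$. For either loss in (4.1), $n$ products suffice to find weights in $C$ whose training loss exceeds the minimum over $C$ by at most $K\gamma^2r(n,M)$.*

*Proof.* Give $\mathbb R^N$ the inner product $N^{-1}\sum_su_sv_s$. Then the columns of $A$ have norm at most $1$, and both losses have $1$-Lipschitz gradients. Apply Theorem 3.3(ii). □

In this normalization $\|A\|^2\ge M\bar a^2$, where $\bar a$ is the mean entry of $A$. For sigmoid nodes with $\bar a$ near $\frac12$, the standard guarantee for FISTA is therefore of order $\gamma^2M/n^2$. Corollary 4.1 gives at most a constant times $\gamma^2\ln^2(e+M/n)/n^3$.

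We next consider exact separation of the training set. Let the feature vectors $x_s$ lie in the unit ball of $H$, and now let $A:\mathbb R^N\to H$ have the columns $a_s=r_sx_s$. The data have *margin at least $\kappa$* if some unit vector $y$ satisfies $\langle a_s,y\rangle\ge\kappa$ for all $s$. A *separator* is a vector $\hat y$ with $\langle a_s,\hat y\rangle>0$ for all $s$. Put
$$T(\kappa,N)=\min\Big\{\kappa^{-2},\ \Big(\frac{\ln(e+N)}\kappa\Big)^{2/3}\Big\}.$$

**Theorem 4.2.** *Let $0<\kappa\le1$.*

(i) *There is a deterministic method that finds a separator for all data of margin at least $\kappa$, using at most $K\,T(\kappa,N)$ products.*

(ii) *If $\kappa$ is smaller than an absolute constant, $N\ge\kappa^{-3}$ and $\dim H\ge\kappa^{-2}$, then every such deterministic method needs at least $c\,T(\kappa,N)$ products in the worst case.*

*Proof.* (i) The perceptron makes at most $\kappa^{-2}$ updates [17], each using two products. For the other bound, let $C$ be the probability simplex in $\mathbb R^N$ and let $Q=\{0\}$. Then $f\ge\kappa^2/2$ on $C$, and
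$$\ell_t(z)=\langle v_t,Az\rangle-\tfrac12\|v_t\|^2 .$$
Apply Theorem 3.3(i) with $\varepsilon=\kappa^2/4$, at a cost of at most $K(\ln(e+N)/\kappa)^{2/3}$ products. By (3.4) and the minimax theorem, some convex combination $\sum_t\pi_t\ell_t$ is at least $\kappa^2/4$ on $C$. The weights $\pi_t$ solve a linear program with known data. The vector $\hat y=\sum_t\pi_tv_t$ satisfies $\langle a_s,\hat y\rangle\ge\kappa^2/4$ for all $s$.

(ii) Let $m=\lfloor c_1T(\kappa,N)\rfloor$, where $c_1$ is a small absolute constant. For small $\kappa$ we have $m\ge1$ and $2m+2\le\dim H$. Since $m^3\le c_1^3N^{2/3}\ln^2(e+N)$, we also have $N\ge\max\{m^3,4^8m\}$ when $c_1$ is small.

Consider a method using at most $m$ products. Apply Lemma 3.4 with $M=N$ and answer as in Theorem 3.5, now using the partial sums of
$$Ax=\sum_{t=1}^m\langle p_{t-1}-p_t,x\rangle u_t+\langle p_m,x\rangle u_{m+1}.$$
The last unit vector $u_{m+1}$ is chosen orthogonal to $u_1,\dots,u_m$, to $y_1,\dots,y_m$ and to the output $\hat y$. As before, all answers agree with $A$, and its columns have norm at most $1$.

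Since $A^T\sum_tu_t=p_0=\epsilon\mathbf 1$ and $N\ge m^3$, the margin is at least
$$\frac{\epsilon}{\sqrt{m+1}}\ge c\min\{m^{-1/2},\ m^{-3/2}\ln(e+N)\}\ge c\,c_1^{-1/2}\kappa .$$
This is at least $\kappa$ for small $c_1$. However, Lemma 3.4 gives $x^*=\mathbf e_s$ for some $s$, and then $a_s=\epsilon u_{m+1}$ is orthogonal to $\hat y$. Hence $\hat y$ is not a separator. □

## 5. Conclusions

For $\ell_1$-constrained split feasibility problems with bounded columns, the optimal deterministic error after $n\ge2$ products is given by (1.4), up to an absolute constant, whenever $M\ge4^8(n+1)$ and $\dim H\ge2n+2$. In this range, inconsistent problems with an arbitrary closed convex $Q$ are no harder than consistent least squares. The same arguments give the deterministic complexity of linear separation in the range stated in Theorem 4.2.

These results count products and do not bound running time. Algorithm 3.1 stores its past products and solves two auxiliary convex problems per iteration, so it is suited to problems in which access to $A$ is the dominant cost. The lower bounds are worst-case statements over all operators with bounded columns, and we do not claim them for sigmoid matrices in particular. We leave open whether randomization can reduce the power of the logarithm in (1.4).
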